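# Capacitated vertex covering in bipartite graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guha, Hassin, Khuller and Or introduced the capacitated vertex cover problem and gave a 2-approximation for it. They asked which properties of ordinary vertex cover survive the addition of capacities, beginning with the tractability of the bipartite case. We show that tractability is lost, but that bipartite graphs still allow a ratio well below 2. We work in their basic model: arbitrary weights and capacities, unit demands, and any number of copies of a vertex. For simple bipartite graphs we give a deterministic $5/3$-approximation algorithm, and we prove that no ratio below $1.278$ is possible unless P = NP. For $r$-partite $r$-uniform hypergraphs with a given partition we give a randomized algorithm with expected ratio $r/2+O(re^{-r})$. Under the Unique Games Conjecture this is optimal up to the exponentially small term.

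*Keywords:* Approximation algorithm; Vertex cover; Soft capacities; Bipartite graph; Hardness of approximation

## 1. Introduction

An instance of CAPACITATED VERTEX COVER consists of a simple graph $G=(V,E)$ in which every vertex $v$ has a weight $w_v\ge 0$ and an integer capacity $k_v\ge1$. A solution assigns each edge to one of its ends. The *load* $L_v$ is the number of edges assigned to $v$, and serving it requires $\lceil L_v/k_v\rceil$ copies of $v$. The aim is to minimize $\sum_v w_v\lceil L_v/k_v\rceil$. The definition is the same for hypergraphs. We write $\delta(v)$ for the set of edges containing $v$.

Guha, Hassin, Khuller and Or [6] formulated the problem to model the planning of experiments in glycobiology. They obtained ratio 2 for graphs, and ratio $r$ for hypergraphs with edges of size at most $r$. Gandhi et al. [5] gave a second 2-approximation, by dependent rounding. On general graphs the ratio 2 is optimal even without capacities. Khot and Regev [13] proved this under the Unique Games Conjecture, and a recent preprint [18] proves NP-hardness.

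In [6] the authors list several known properties of vertex cover and propose studying them in the presence of capacities. One of these, fixed parameter tractability, has since been studied in depth [8,14]. There is also a line of work on *hard* capacities, where the number of copies is bounded. That version is as hard as set cover when there are weights [3], and has ratio $r$ when there are none [12,19].

Our subject is the first property on the list, the polynomial solvability of the bipartite case. To our knowledge, no constant ratio below 2 was known for weighted capacitated vertex cover in bipartite graphs. The relaxation used in [5,6] cannot give one, since its integrality gap tends to 2 already on stars.

The corresponding property of hypergraphs is a theorem of Lovász [15]: ordinary vertex cover in $r$-partite $r$-uniform hypergraphs has ratio $r/2$. Guruswami, Sachdeva and Saket [9] showed that, under the Unique Games Conjecture, ratio $r/2-\epsilon$ is NP-hard for all $r\ge3$ and $\epsilon>0$.

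### 1.1. Summary of results

Our main result is a deterministic $5/3$-approximation for simple bipartite graphs, with arbitrary weights and capacities (Theorem 3.1).

In the other direction, let $\beta=0.27846\ldots$ be the solution of $\beta=e^{-1-\beta}$. Unless P = NP, no constant ratio below $1+\beta$ is achievable on these graphs, even with equal capacities (Theorem 5.1). The problem remains APX-hard with unit weights and all capacities equal to 3 (Theorem 5.3). We do not determine the exact threshold between $1+\beta$ and $5/3$.

For $r$-partite $r$-uniform hypergraphs with a given partition and $r\ge10$, we obtain expected ratio $r/2+r\exp(-(r-10)^2/(r+15))$ (Theorem 4.1). Thus capacities raise the approximation threshold by a constant when $r=2$. Under the Unique Games Conjecture, they raise it by at most an exponentially small amount as $r$ grows.

The bipartite algorithm has to meet two conflicting needs. A vertex can stay closed only if all its neighbors open, which calls for strongly correlated decisions. A vertex whose load is near its capacity needs a steady fraction of its neighbors to open, which calls for independent decisions. We use one shared random threshold to give each vertex a role, and then let the vertices choose their edges independently. The analysis averages the cost of each vertex over its possible roles.

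## 2. Integer programming formulation and a stronger relaxation

Let $x_v$ be the number of copies of $v$, and let $y_{ev}$ indicate that $e$ is assigned to $v$. For $S\subseteq\delta(v)$ put $y_v(S)=\sum_{e\in S}y_{ev}$. The relaxation of [6] is

$$
\begin{aligned}
\text{Minimize } &\sum_v w_vx_v\\
&\sum_{v\in e}y_{ev}=1, && e\in E,\\
&y_v(\delta(v))\le k_vx_v, && v\in V,\\
&0\le y_{ev}\le x_v, && v\in e\in E.
\end{aligned}\tag{1}
$$

Consider a star with $k+1$ leaves, unit weights and capacities $k$. Its optimum is 2, while (1) has a solution of value $1+1/k$. We therefore add the constraints

$$
y_v(S)\le k_v+(|S|-k_v)(x_v-1),\qquad S\subseteq\delta(v),\quad k_v<|S|\le 2k_v. \tag{2}
$$

These are among the residual capacity inequalities of Magnanti, Mirchandani and Vachani [17]. Every integral solution satisfies them: the right-hand side is nonnegative when $x_v=0$, equals $k_v$ when $x_v=1$, and is at least $|S|$ when $x_v\ge2$. A violated constraint can be found by sorting the values $y_{ev}$, so the strengthened relaxation is solvable in polynomial time.

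We use (2) only through the following lemma. When the vertex is fixed we drop it from the notation.

**Lemma 2.1.** *Suppose that $(x,y)$ satisfies (1) and (2), and that $x_v=1+f$ with $0<f<1$. One can compute $z,z'\in[0,1]^{\delta(v)}$ such that*

$$
y_e=(1-f)z_e+fz'_e,\qquad z_e\le y_e\le z'_e,\qquad \sum_e z_e\le k,\qquad \sum_e z'_e\le 2k .
$$

**Proof.** If $\sum_e y_e\le k$, take $z=z'=y$. Otherwise let $\ell_e=\max\{0,(y_e-f)/(1-f)\}\le y_e$ and $S=\{e: y_e>f\}$.

We have $y(S)\le k+(|S|-k)f$. For $|S|\le k$ this follows from $y(S)\le|S|$. For $k<|S|\le2k$ it is (2). For $|S|>2k$ it follows from $y(S)\le k(1+f)$. Hence $\sum_e\ell_e=(y(S)-f|S|)/(1-f)\le k$.

Choose $z$ on the segment between $\ell$ and $y$ with $\sum_e z_e=k$, and put $z'=(y-(1-f)z)/f$. Then $z\ge\ell$ gives $z'\le1$, and $z\le y$ gives $z'\ge y$. Finally, $\sum_e z'_e\le(k(1+f)-k(1-f))/f=2k$. □

## 3. Rounding algorithm

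In this section $G$ is a simple bipartite graph, and $(x,y)$ is an optimal solution of (1) and (2).

We use systematic sampling [16]. Given a set $Q$ and a vector $z\in[0,1]^Q$, place consecutive half-open intervals of lengths $z_e$ on the line, starting at 0. Choose $U$ uniformly in $[0,1)$. Let $\mathrm{Sample}(Q,z)$ be the set of those $e$ whose interval meets $U+\mathbb Z$. It contains $e$ with probability $z_e$, and its size is the floor or the ceiling of $\sum_{e\in Q}z_e$. It has at most $|Q|+1$ possible values.

### High level description of the algorithm

A fair coin names one side of the graph $A$ and the other $B$. Independently, a threshold $\tau$ is drawn uniformly from $[3/10,1/2]$. There are four roles:

- A vertex $u\in A$ is *early* if $x_u<\tau$, and *late* otherwise.
- A vertex $v\in B$ is *free* if $x_v\le1-\tau$, and *exposed* otherwise.

Since $x_u+x_v\ge1$ on every edge, all neighbors of a free vertex are late.

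The early vertices choose first. As in [5], they open with twice their fractional value, so an early vertex $u$ takes each incident edge $e$ with probability $2y_{eu}$. The edges they leave go to their exposed neighbors. Next, every $v\in B$ takes each edge $e$ leading to a late vertex with probability $y_{ev}$, correlating these choices to suit its own capacity. The late vertices take what remains. Fig. 1 gives the details. Different vertices use independent randomness.

```
Bipartite_Cover
  input   a simple bipartite graph with weights w and capacities k
  output  an assignment of the edges
  begin
    (x,y) := an optimal solution of (1) and (2).
    Choose the sides A, B and the threshold τ.
    for every early u
      With probability 2x_u, assign Sample(δ(u), y_u/x_u) to u.
    for every free v
      With probability x_v, assign Sample(δ(v), y_v/x_v) to v.
    for every exposed v
      P := edges from v to early vertices.
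      Q := edges from v to late vertices.
      if 1 < x_v < 3/2
        then take f, z, z' from Lemma 2.1;
             S := Sample(Q, z)  with probability 1 - f,
             S := Sample(Q, z') with probability f.
        else S := Sample(Q, y_v).
      Assign S and the unassigned edges of P to v.
    Assign every remaining edge to its late end.
  end Bipartite_Cover
```

Fig. 1. Algorithm Bipartite_Cover. Here $y_v$ denotes the vector $(y_{ev})_{e\in\delta(v)}$.

The analysis uses the function

$$
h(x)=\max\Big\{\frac1{20},\ \frac x2-\frac3{20},\ \frac{8x-5}3\Big\},\qquad 0\le x\le1 .
$$

It equals $1/20$ on $[0,2/5]$, and then interpolates linearly between $h(2/5)=1/20$, $h(7/10)=1/5$ and $h(1)=1$.

**Theorem 3.1.** *On a simple bipartite graph, Bipartite_Cover uses at most $\frac53x_v$ copies of each vertex $v$ in expectation. It can be derandomized, giving a polynomial time $5/3$-approximation for* CAPACITATED VERTEX COVER *on these graphs.*

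**Proof.** Fix a vertex with fractional value $x$. Let $a$ and $b$ be its expected numbers of copies given that it lies in $A$ and in $B$, respectively. We must show that $a+b\le\frac{10}3x$.

The sample of an early or free vertex has at most $k$ edges, by (1), and so needs at most one copy. Lemmas 3.2 and 3.3 below treat the other two roles. For fixed sides and threshold, the expected number of copies is bounded as follows.

| Role | Range | Bound |
|---|---|---|
| early | | $2x$ |
| free | | $x$ |
| late | $x\le1$ | $1+h(x)$ |
| late | $x>1$ | $1+x$ |
| exposed | $x\le1$ | $1+(2x-1)/(5x)$ |
| exposed | $1<x<3/2$ | $\frac73x-1$ |
| exposed | $x\ge3/2$ | $1+x$ |

*Case 1: $x\le3/10$.* The vertex is early in $A$ and free in $B$ with probability 1, so $a+b\le3x$.

*Case 2: $3/10<x\le1/2$.* In $B$ the vertex is free. In $A$ it is late with probability $5x-\frac32$. Thus

$$
a+b-\tfrac{10}3x\le\big(5x-\tfrac32\big)\big(1+h(x)-2x\big)-\tfrac x3 .
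$$

For $x\le2/5$ the right-hand side is $-10x^2+\frac{95}{12}x-\frac{63}{40}$. For $x\ge2/5$ it is $-\frac{15}2x^2+\frac{37}6x-\frac{51}{40}$. Both are negative, since their discriminants $\frac{9025}{144}-63$ and $\frac{1369}{36}-\frac{153}4$ are negative.

*Case 3: $1/2<x\le1$.* In $A$ the vertex is late. In $B$ it is exposed with probability $\min\{1,5x-\frac52\}$. Since $\frac x2+\frac1{5x}\ge\frac2{\sqrt{10}}>0.63$, we have $\frac{2x-1}{5x}\le\frac x2-0.23$. For $x\le7/10$ this gives

$$
a+b-\tfrac{10}3x\le\big(0.85+\tfrac x2\big)+x+\big(5x-\tfrac52\big)\big(0.77-\tfrac x2\big)-\tfrac{10}3x
=-\tfrac52x^2+\tfrac{49}{15}x-\tfrac{43}{40}.
$$

The discriminant $\frac{2401}{225}-\frac{43}4$ is again negative. For $x\ge7/10$,

$$
a+b\le 2+\frac{8x-5}3+\frac x2-0.23=\frac{31}{300}+\frac{19}6x\le\frac{10}3x .
$$

*Case 4: $x>1$.* The vertex is late in $A$ and exposed in $B$. If $x<3/2$, then $a+b\le(1+x)+(\frac73x-1)=\frac{10}3x$. Otherwise $a+b\le2+2x\le\frac{10}3x$.

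To derandomize, try both choices of sides and each of the $O(|V|)$ role assignments that $\tau$ can produce. Given the roles, every vertex $v$ that is not late makes one independent choice among $O(|\delta(v)|)$ sets. Given its own choice, the load of a vertex is a constant plus a sum of independent indicators, at most one for each neighbor. This remains true when some choices are fixed. All conditional expectations of the cost can therefore be computed by convolution, and we fix the choices one at a time without increasing the expected cost. □

Call a sum of independent 0–1 random variables, some of which may be constant, a *Bernoulli sum*. The size of $\mathrm{Sample}(Q,z)$ is a Bernoulli sum. Let $\Pi_\mu$ denote a Poisson variable with mean $\mu$.

Hoeffding [10] proved the following. If $N$ is a Bernoulli sum with $n$ terms and mean $\mu$, and $i\le\mu\le j$ are integers, then $\Pr[i\le N\le j]$ is at least the corresponding probability for the binomial distribution with parameters $n$ and $\mu/n$. Adding terms that are always zero and letting $n\to\infty$, we obtain

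$$
\Pr[N>j]\le\Pr[\Pi_\mu>j],\qquad \Pr[N<i]\le\Pr[\Pi_\mu<i]\qquad\text{for integers } i\le\mu\le j. \tag{3}
$$

For the rest of this section the sides and the threshold are fixed.

**Lemma 3.2.** *The expected number of copies of a late vertex is at most $1+x$. If $x\le1$, it is at most $1+h(x)$.*

**Proof.** Each incident edge $e$ is left to the vertex with probability $y_e$. These events are decided by distinct neighbors, because $G$ is simple, and so they are independent. The load $L$ is thus a Bernoulli sum with mean at most $kx$. From $\lceil L/k\rceil\le(L+k-1)/k$ we get

$$
\mathbb E\lceil L/k\rceil\le x+1-1/k .
$$

This proves the first claim. It also proves the second for $k\le2$, because $x-\frac12\le h(x)$.

Now let $k\ge3$ and $x\le1$. By (3),

$$
\mathbb E\lceil L/k\rceil\le1+F(x),\qquad\text{where}\quad F(x)=\sum_{j\ge1}\Pr[\Pi_{kx}>jk].
$$

The derivative of $\Pr[\Pi_\mu>n]$ with respect to $\mu$ is $\Pr[\Pi_\mu=n]$, which increases for $\mu\le n$. Hence $F$ is increasing and convex on $[0,1]$. Also $F(1)\le\mathbb E\,\Pi_k/k=1$. It remains to show that $F(2/5)\le1/20$ and $F(7/10)\le1/5$.

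Put $p_n=\Pr[\Pi_{kx}=n]$ and $\theta=kx/(k+2)$. For $n\ge k+1$ we have $p_{n+1}\le\theta p_n$, and so

$$
F(x)\le\frac{p_{k+1}}{(1-\theta)(1-\theta^k)} . \tag{4}
$$

For $0<x<1$ we have the estimates

$$
\frac{p_{k+1}}{1-\theta}\le\frac{kx\,p_k}{k(1-x)+1}\le\frac{kx\,p_k}{2\sqrt{k(1-x)}},\qquad
p_k\le\frac{(xe^{1-x})^k}{\sqrt{2\pi k}},\qquad \theta^k\le\frac{x^k}4 .
$$

The first uses $\theta\le kx/(k+1)$, the second uses Stirling's bound, and the third uses $(1+2/k)^k\ge4$. Therefore

$$
F(x)\le\frac{x\,(xe^{1-x})^k}{\sqrt{8\pi(1-x)}\,\big(1-x^k/4\big)}, \tag{5}
$$

and the right-hand side decreases with $k$. For $x=2/5$ and $k=3$ it is below $0.041$. For $x=7/10$ and $k=6$ it is below $0.188$. In the remaining cases, $x=7/10$ and $k=3,4,5$, the right-hand side of (4) is below $0.185$, $0.172$ and $0.160$, respectively. □

**Lemma 3.3.** *The expected number of copies of an exposed vertex is at most $1+(2x-1)/(5x)$ if $x\le1$, at most $\frac73x-1$ if $1<x<3/2$, and at most $1+x$ if $x\ge3/2$.*

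**Proof.** Let $P,Q,S$ be as in Fig. 1. We have $x>1/2$, and $y_e>1/2$ for every $e\in P$. Let $Z$ be the number of edges of $P$ taken by their early ends. It is a Bernoulli sum, independent of $S$, with mean $\sum_{e\in P}2(1-y_e)$. The load is $L=|S|+|P|-Z$.

Put $M=|S|+|P|-k$. Then $L>k$ exactly when $Z<M$. We bound the probability of this event with Lemma 3.4 below.

*Suppose that $x\le1$.* Since $|P|\le2y(P)$, we have $L\le\lceil y(Q)+|P|\rceil\le2k$. So the expected number of copies is at most $1+\Pr[Z<M]$. From $k\ge(y(P)+y(Q))/x$ we get

$$
\mathbb EM=y(Q)+|P|-k\le\sum_{e\in P}(1-y_e/x).
$$

Let $\gamma=2x/(2x-1)\ge2$. For $e\in P$, the inequality $2(1-y_e)\ge\gamma(1-y_e/x)$ is equivalent to $(1-x)(2y_e-1)\ge0$, which holds. Thus $\mathbb EZ\ge\gamma\,\mathbb EM$. Lemma 3.4 gives $\Pr[Z<M]\le2/(5\gamma)=(2x-1)/(5x)$.

*Suppose that $x\ge3/2$.* An edge $e\in P$ is left to the vertex with probability $2y_e-1\le y_e$. Hence $\mathbb EL\le kx$ and $\mathbb E\lceil L/k\rceil\le1+x$.

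*Suppose that $x=1+f$ with $0<f<1/2$.* If the vertex samples from $z'$, then $2y_e-1\le z'_e$ gives $\mathbb EL\le2k$. In this event it uses at most 3 copies in expectation.

Now condition on sampling from $z$, and put $\gamma=2(1-f)\in(1,2)$. Since $z'_e\le1$, we have $1-y_e\ge(1-f)(1-z_e)$, that is,

$$
2(1-y_e)\ge\gamma(1-z_e).
$$

Also $\mathbb EM\le\sum_{e\in P}(1-z_e)$. It follows that $\mathbb EZ\ge\gamma\,\mathbb EM$ and that $\mathbb EL\le\sum_e z_e\le k$. If $k=1$, the expected number of copies is $\mathbb EL\le1$.

Let $k\ge2$. Lemma 3.4 gives $\Pr[L>k]\le\frac15+\frac35f$. We must also count the copies beyond the second. If $\lceil L/k\rceil=j+2$ with $j\ge1$, then $L\ge(j+1)k+1$, and so

$$
\frac{L(L-1)(L-2)}{(2k+1)(2k)(2k-1)}\ge\Big(\frac{j+1}2\Big)^3\ge j .
$$

Since $L$ is a Bernoulli sum, $\mathbb E[L(L-1)(L-2)]\le(\mathbb EL)^3\le k^3$. The expected number of copies beyond the second is therefore at most $k^2/(8k^2-2)\le2/15$.

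For every $k$, then, sampling from $z$ costs at most $1+\frac15+\frac35f+\frac2{15}=\frac43+\frac35f$ copies in expectation. Averaging over the two vectors gives

$$
(1-f)\big(\tfrac43+\tfrac35f\big)+3f\le\tfrac43+\tfrac{34}{15}f\le\tfrac43+\tfrac73f=\tfrac73x-1 . \qquad\square
$$

**Lemma 3.4.** *Let $M$ be a random variable with mean $m$ that takes only the values $\lfloor m\rfloor$ and $\lceil m\rceil$. Let $Z$ be a Bernoulli sum, independent of $M$, with $\mathbb EZ\ge\gamma m$. Then*

$$
\Pr[Z<M]\le\begin{cases}(8-3\gamma)/10 & \text{if } 1\le\gamma\le2,\\[2pt] 2/(5\gamma)&\text{if }\gamma\ge2.\end{cases}
$$

**Proof.** If $m\le0$ the probability is zero. If $0<m\le1$, it is

$$
m\Pr[Z=0]\le me^{-\gamma m}\le\frac1{e\gamma}=:\varphi_0(\gamma).
$$

If $m>1$, put $n=\lceil m\rceil-1$ and $Z'=Z+(n+1-M)$. Then $Z'$ is a Bernoulli sum with mean at least $(\gamma-1)m+n+1\ge\gamma n+1\ge n+1$. By (3),

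$$
\Pr[Z<M]=\Pr[Z'\le n]\le\Pr[\Pi_{\gamma n+1}\le n]=:\varphi_n(\gamma).
$$

First let $\gamma\ge2$. We show that $\gamma\varphi_n(\gamma)\le2/5$ for all $n\ge0$. For $n=0$ the value is $1/e$. For $n=1$ it is $\gamma(\gamma+2)e^{-\gamma-1}\le8e^{-3}<2/5$.

For $n\ge2$, the Poisson probabilities at $n,n-1,\ldots,0$ decrease by a factor of at least 2 at each step. Using Stirling's bound and $(\gamma+1/n)^n\le\gamma^ne^{1/\gamma}$, we get

$$
\gamma\varphi_n(\gamma)\le2\gamma\Pr[\Pi_{\gamma n+1}=n]\le\frac{2\gamma\, e^{1/\gamma-1}(\gamma e^{1-\gamma})^n}{\sqrt{2\pi n}}\le\frac{\gamma^3e^{3/2-2\gamma}}{\sqrt\pi}\le\frac{8e^{-5/2}}{\sqrt\pi}<\frac25 .
$$

Now let $1\le\gamma\le2$. Each $\varphi_n$ is convex on this interval. For $n\ge1$ this is because the derivative of $\Pr[\Pi_\mu\le n]$ is $-\Pr[\Pi_\mu=n]$, which increases for $\mu\ge n$.

A Poisson variable with an integer mean has that integer as its median [2], so $\varphi_n(1)\le1/2$ for $n\ge1$. Also $\varphi_0(1)=1/e<1/2$. We showed above that $\varphi_n(2)\le1/5$. Linear interpolation between these two bounds gives $(8-3\gamma)/10$. □

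## 4. The $r$-partite hypergraph case

Now $V$ is given with a partition $V_1,\ldots,V_r$, and every hyperedge has exactly one vertex in each part. Parallel hyperedges are allowed, and relaxation (1) suffices.

We open vertices using thresholds of constant sum, the idea behind Lovász's theorem [15]. This already spends $r/2$ times the fractional cost, so almost nothing is left for extra copies. We therefore choose the thresholds in many independent blocks. Nearly all hyperedges then fit into half of the capacity bought, and the other half is kept for the exceptions.

**Theorem 4.1.** *Let $r\ge10$ and $\epsilon_r=\exp(-(r-10)^2/(r+15))$. On $r$-partite $r$-uniform hypergraphs with a given partition,* CAPACITATED VERTEX COVER *has a randomized polynomial time algorithm whose expected cost is at most $r/2+r\epsilon_r=r/2+O(re^{-r})$ times the value of (1).*

**Proof.** Let $(x,y)$ be optimal for (1). Divide $\{1,\ldots,r\}$ into blocks of size two, with one block of size three if $r$ is odd. Each block draws its own independent uniform $t\in(0,1)$.

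- A block of size two receives the thresholds $(t,\,1-t)$.
- The block of size three receives $(t,\,t+\frac12,\,1-2t)$ if $t<\frac12$, and $(t,\,t-\frac12,\,2-2t)$ otherwise.

The resulting thresholds $t_1,\ldots,t_r$ are each uniform, and their sum is $r/2$.

For $v\in V_i$ let $X_v=\lfloor\frac r2x_v+1-t_i\rfloor$, so that $\mathbb EX_v=\frac r2x_v$. For $e\in\delta(v)$ put $s_{ev}=X_vy_{ev}/(2x_v)$, with $s_{ev}=0$ if $x_v=0$. Then $\sum_e s_{ev}\le k_vX_v/2$. Call $e$ *short* if $\sum_{v\in e}s_{ev}<1$.

A hyperedge that is not short is divided fractionally, with $v$ receiving at most $s_{ev}$. For a short hyperedge we use the identity $\sum_{v\in e}\frac r2y_{ev}=\sum_it_i$. It shows that some $v\in e\cap V_i$ has $t_i\le\frac r2y_{ev}$. We assign $e$ entirely to this vertex, which has $X_v\ge1$.

Let $R_v$ be the number of short hyperedges assigned to $v$. We buy

$$
\Big\lceil\frac{X_v}2+\frac{R_v}{k_v}\Big\rceil\le X_v+\frac{2R_v}{k_v} \tag{6}
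$$

copies of $v$. The inequality is clear if $R_v/k_v\le X_v/2$. Otherwise $R_v>0$, so $X_v\ge1$ and the quantity being rounded exceeds 1. Rounding it up then at most doubles it. These copies accommodate the fractional assignment, and so a maximum flow computation yields an integral one.

It remains to bound $\mathbb ER_v$. Fix $e$. The sum $\sum_{v\in e}s_{ev}$ has mean $r/4$, and the blocks contribute to it independently. Each $s_{ev}$ ranges over an interval of length at most $1/2$. Hence the contribution of a block of size three ranges over an interval of length at most $3/2$.

A block of size two contributes a constant plus $\alpha\,\mathbf 1[t\le p]+\alpha'\,\mathbf 1[t\ge p']$, for some $p,p'$ and some $\alpha,\alpha'\in[0,\frac12]$. The two indicators are either never both 1 or never both 0. So this contribution ranges over an interval of length at most $1/2$. The squares of all these lengths sum to at most $(r+15)/8$.

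Let $v\in e\cap V_i$, and condition on the draw of the block containing $i$. That block contributes at least its mean minus $3/2$. For $e$ to be short, the other blocks must together fall below their mean by more than $r/4-1-3/2=(r-10)/4$. By Hoeffding's inequality [11], this has probability at most

$$
\exp\Big(-\frac{2\,((r-10)/4)^2}{(r+15)/8}\Big)=\epsilon_r .
$$

Thus $e$ is short and assigned to $v$ with probability at most $\frac r2y_{ev}\epsilon_r$. Summing over $e$ gives $\mathbb ER_v\le\frac r2\epsilon_rk_vx_v$. By (6), the expected number of copies of $v$ is at most $(\frac r2+r\epsilon_r)x_v$. Finally, $(r-10)^2/(r+15)\ge r-35$, so $\epsilon_r=O(e^{-r})$. □

Ordinary vertex cover is the special case of large capacities. By [9], the term $r/2$ therefore cannot be lowered under the Unique Games Conjecture, unless P = NP.

## 5. Hardness on bipartite graphs

We adapt the gadget that Chuzhoy and Naor [3] used for hard capacities. When extra copies are allowed, the gadget no longer forces every element of a set system to be covered. Instead it charges a penalty for each uncovered element. We then apply it repeatedly, following the argument of Guha and Khuller [7] for facility location.

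Let $\mathcal F$ be a family of sets covering a ground set $U$. Let $K$ be an integer such that every set has at most $K$ elements and every element lies in at most $K$ sets. For $w>0$, construct an instance $I(U,\mathcal F,w)$ as follows.

1. Take the incidence graph of elements and sets.
2. Attach leaves to each element until its degree is $K+1$. Each element receives at least one leaf.
3. Give every vertex capacity $K$. Give the sets weight $w$, and the elements and leaves weight 1.

The graph is simple and bipartite. For $\mathcal C\subseteq\mathcal F$, let $\operatorname{unc}(\mathcal C)$ be the number of elements not covered by $\mathcal C$, and put

$$
c(\mathcal C)=w|\mathcal C|+|U|+\operatorname{unc}(\mathcal C).
$$

Lemma 5.2 below shows that solving $I(U,\mathcal F,w)$ amounts to minimizing $c$.

**Theorem 5.1.** *Let $\beta=0.27846\ldots$ satisfy $\beta=e^{-1-\beta}$. Unless* P = NP, CAPACITATED VERTEX COVER *on simple bipartite graphs has no polynomial time $\rho$-approximation for any constant $\rho<1+\beta$. This holds even when all capacities are equal and there are only two different weights.*

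**Proof.** Suppose that such an algorithm exists. We have $\beta+\beta\ln(1/\beta)=(1+\beta)^2-1$. So there is a rational $b\in(0,1)$, close to $\beta$, with

$$
\eta:=b+b\ln(1/b)-\big(\rho(1+b)-1\big)>0 .
$$

Put $\Lambda=1+\ln(1/b)$.

Take a set cover instance with $n$ elements and optimum $m$. We may assume that $m$ is known, by trying all values. We build a cover in rounds.

In each round let $U$ be the set of elements still uncovered, and let $\mathcal F$ be the family restricted to $U$. Run the algorithm on $I(U,\mathcal F,b|U|/m)$. By Lemma 5.2 the optimum is at most $(1+b)|U|$, and we obtain a family $\mathcal C$ with $c(\mathcal C)\le\rho(1+b)|U|$. Add $\mathcal C$ to the cover.

Write $\lambda=|\mathcal C|/m$ and $u=\operatorname{unc}(\mathcal C)/|U|$. Then

$$
b\lambda+u\le\rho(1+b)-1=b+b\ln(1/b)-\eta .
$$

In particular $\lambda\le\Lambda$. If $u=0$, this is the last round. If $u>0$, we use the fact that $u+b\ln(1/u)$ is minimized at $u=b$. It gives

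$$
\ln(1/u)\ge\lambda+\frac\eta b\ge\lambda\Big(1+\frac{\eta}{b\Lambda}\Big).
$$

The first inequality shows that $u<1$, so there are at most $n$ rounds.

Over all rounds but the last, the quantities $\ln(1/u)$ sum to at most $\ln n$. Hence the cover has at most

$$
m\Big(\frac{\ln n}{1+\eta/(b\Lambda)}+\Lambda\Big)
$$

sets. For some fixed $\epsilon>0$ and all large $n$, this is at most $(1-\epsilon)m\ln n$. Instances with bounded $n$ can be solved exactly. Dinur and Steurer [4] proved that approximating set cover within $(1-\epsilon)\ln n$ is NP-hard for every fixed $\epsilon>0$, so P = NP. □

**Lemma 5.2.** *Every $\mathcal C\subseteq\mathcal F$ gives a solution of $I(U,\mathcal F,w)$ of cost at most $c(\mathcal C)$. Conversely, from any solution one can compute a family $\mathcal C$ with $c(\mathcal C)$ at most the cost of that solution.*

**Proof.** Given $\mathcal C$, let each of its sets take all its edges, and assign every other edge to its element. A covered element then has load at most $K$ and needs one copy. An uncovered element needs two.

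Conversely, let $\mathcal C$ consist of the sets with positive load. Every element has an edge to a leaf, so the element and its leaves together use at least one copy. If the element is not covered by $\mathcal C$, all $K+1$ of its edges are assigned to it or to its leaves. This takes at least two copies. □

The application that motivated [6] has unit weights and equal capacities. The same construction rules out an approximation scheme in that setting, unless P = NP.

**Theorem 5.3.** CAPACITATED VERTEX COVER *is APX-hard on simple bipartite graphs of maximum degree 4, with unit weights and all capacities equal to 3.*

**Proof.** Vertex cover is APX-hard on cubic graphs [1]. Let $H$ be a cubic graph whose minimum vertex cover has size $m$. Take the edges of $H$ as elements and its vertices as sets, with $K=3$ and $w=1$.

Any family $\mathcal C$ extends to a vertex cover of $H$ of size at most $|\mathcal C|+\operatorname{unc}(\mathcal C)$. By Lemma 5.2, the optimum of the resulting instance is therefore $|E(H)|+m$, which is at most $4m$. A $(1+\eps)$-approximate solution thus yields a vertex cover of $H$ of size at most $(1+4\epsilon)m$. □
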